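# LTLf Best-Effort Synthesis in Partially Observable Planning Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Giacomo, Parretti and Zhu showed that, in fully observable nondeterministic domains, best-effort (undominated) strategies for LTLf goals can be computed in time exponential in the domain and doubly exponential in the goal. We remove the assumption of full observability, requiring only that the agent can see which actions are applicable. A best-effort strategy may then fail to exist. We give an algorithm that decides existence and returns a finite-state best-effort strategy whenever there is one. With $u$ hidden fluents and goal $\varphi$, it runs in time polynomial in the explicit size of the domain times $2^{2^{O(u+|\varphi|)}}$. This bound holds for LTLf goals evaluated when the agent stops, for LTL goals, and for LTLf goals over observable fluents that may be met on any prefix. For the first two kinds, existence is 2EXPTIME-complete both in the goal and in the domain. If a goal that may be met on any prefix can mention hidden fluents, existence is 3EXPTIME-complete in the goal.

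## 1 Introduction

An agent in a nondeterministic domain often has no strategy that achieves its goal against every environment. It can still avoid strategies that are strictly dominated, that is, those for which another strategy succeeds against a strictly larger set of environments. The remaining strategies are called *admissible* in games on graphs [6, 15] and *best-effort* in synthesis [3].

De Giacomo, Parretti and Zhu [11] solved best-effort synthesis for goals in Linear Temporal Logic on finite traces (LTLf) in fully observable nondeterministic (FOND) domains. Their main result (Theorems 4 and 7 of [11]) is an algorithm that is exponential in the domain and doubly exponential in the goal. Related work treats several environment specifications [2], multi-tier goals [12] and antichain algorithms [4], all under full observability. For partial observability, synthesis of *winning* strategies is well understood [1, 14, 20, 21]. Strategies that dominate all others have also been studied [10], but this is a different requirement from being undominated.

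The closest work to ours is that of Brenguier, Pauly, Raskin and Sankur [7] on admissibility in games with imperfect information. They show that existence is guaranteed only for closed objectives, and they study the existence problem for regular games. We claim no novelty for the failure of existence as such, or for decidability on explicitly given games.

Our concern is the cost for temporal goals and compactly described domains. The arena of [11] is doubly exponential in the goal, so even an exponential algorithm for imperfect-information games takes triply exponential time on it. For winning strategies, the third exponential is avoided by forming beliefs over a nondeterministic automaton for the negated goal [14]. Dominance needs more information, because it asks whether one strategy can win and another can lose *after the same hidden past*. We show that it suffices to track pairs of states of two nondeterministic automata, one for the goal and one for its complement.

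For domains with $u$ hidden fluents and observable action preconditions, our contributions are the following.

- A sound and complete synthesis algorithm for every goal given by Büchi automata for itself and its complement (Theorem 3).
- A running time polynomial in the explicit domain times $2^{2^{O(u+|\varphi|)}}$, for terminating LTLf goals, LTL goals, and prefix LTLf goals over observable fluents (Theorem 4). The bounds of [11] are the case $u=0$. Both bounds survive logarithmically many hidden fluents, and the bound in the goal survives any number.
- Matching lower bounds for the existence problem, including 3EXPTIME-completeness in the goal for unrestricted prefix LTLf goals (Theorem 5).
- A fallback that always exists: for each $k$, a finite-state strategy that satisfies the local condition for being best-effort at its first $k$ decisions (Theorems 2 and 3).

**Running Example.** We use a variation on the tiger problem [16]. The environment hides a prize behind one of two doors. A robot walks to a door of its choice and stays there. It may listen at that door as often as it likes, and it may open either door, which ends the task. If it listens at the prize door, a bell may ring, and then it receives the prize at once.

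A robot that listens $j$ times and then opens the other door would do better to listen $j+1$ times. A robot that never opens the other door can win only if the prize is behind its own. It would do better to stand at the other door, listen once, and then open the first. So a single hidden bit, set once, can leave every strategy strictly dominated.

## 2 Preliminaries

**Logics.** LTLf [13] and LTL formulas are built from atoms with Boolean connectives, strong next $\bigcirc$ and until $\mathsf U$. The operators $\Diamond$ and $\Box$ are derived as usual. LTLf is interpreted on finite nonempty traces and LTL on infinite ones. The size $|\varphi|$ is the number of subformulas of $\varphi$.

**Automata and Games.** We write NBA for nondeterministic Büchi automaton, and use three known facts. The constructions in the first two take time polynomial in the stated size and in the alphabet.

- **(F1)** An LTL formula $\varphi$ has an NBA with $2^{O(|\varphi|)}$ states [23]. An LTLf formula has an NFA with $2^{O(|\varphi|)}$ states and a DFA with $2^{2^{O(|\varphi|)}}$ states [13].
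- **(F2)** An NBA with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [18].
- **(F3)** In a parity game with $M$ positions and $d$ priorities, the winning regions and positional winning strategies can be computed in time $(M+2^d)^{O(1)}$. This follows by padding from the polynomial bound for $d\le\log M$ in [8].

## 3 Framework

### 3.1 Partially Observable Planning Domains

As in [11], a *domain* is a tuple $\mathcal D=(2^{\mathcal F},s_0,Act,React,\alpha,\beta,\delta)$ over a finite set $\mathcal F$ of fluents. In state $s$, the agent picks an action $a$ from the nonempty set $\alpha(s)$. The environment then picks a reaction $r$ from the nonempty set $\beta(s,a)$. The resulting state $\delta(s,a,r)$ is an *$a$-successor* of $s$.

We split $\mathcal F$ into *observable* fluents $\mathcal F_{obs}$ and *hidden* fluents $\mathcal F_{hid}$, and put $u=|\mathcal F_{hid}|$. Let $Obs=2^{\mathcal F_{obs}}$ and $obs(s)=s\cap\mathcal F_{obs}$, and let $o_0=obs(s_0)$. We assume throughout that $\alpha(s)$ depends only on $obs(s)$. FOND domains are the case $u=0$.

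Actions and reactions are listed explicitly, and $\alpha,\beta,\delta$ are given by Boolean circuits. The *explicit size* $\|\mathcal D\|$ is $2^{|\mathcal F|}$ times the length of this description.

**Strategies.** A *history* is a nonempty finite sequence $h$ of observations, and $\mathrm{lst}(h)$ is its last element. A *strategy from $o$* is a function $\tau:o\cdot Obs^*\to Act$ with $\tau(h)\in\alpha(\mathrm{lst}(h))$. An *agent strategy* is a strategy from $o_0$.

The *residual* $\sigma_h$ is the strategy from $\mathrm{lst}(h)$ given by $\sigma_h(\mathrm{lst}(h)\,w)=\sigma(hw)$. We write $\sigma[h\leftarrow\tau]$ for $\sigma$ with this residual replaced by $\tau$.

An *environment strategy* is a function $\gamma:Act^+\to React$ that gives permitted reactions as long as the actions are applicable, as in [11]. Since $\beta$ is never empty, any choice of permitted reactions on a prefix-closed set of action sequences extends to an environment strategy. Two strategies $\sigma$ and $\gamma$ determine an infinite trace $\mathrm{Play}(\sigma,\gamma)$ of states.

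**Goals.** A *goal* is a set $L\subseteq(2^{\mathcal F})^\omega$. The strategy $\sigma$ *wins against* $\gamma$ if $\mathrm{Play}(\sigma,\gamma)\in L$. It is a *strong solution* if it wins against every $\gamma$. A formula $\varphi$ can define a goal in three ways.

- *Prefix LTLf goal* [11]. Some finite prefix of the trace satisfies $\varphi$.
- *Terminating LTLf goal* [1, 12]. The domain receives an always applicable action $stop$, which sets a new observable fluent $end$ and freezes the state. The fluent $end$ must become true, and the trace before that point must satisfy $\varphi$.
- *LTL goal.* The infinite trace satisfies $\varphi$.

Under full observability the first two are interchangeable, since the agent can stop as soon as $\varphi$ is met. With hidden fluents it may not know when that happens.

### 3.2 Best-Effort Synthesis under Partial Observability

**Definition 1.** An agent strategy $\sigma'$ *dominates* $\sigma$, written $\sigma'\ge\sigma$, if $\sigma'$ wins against every environment strategy against which $\sigma$ wins. It *strictly dominates* $\sigma$ if moreover $\sigma\not\ge\sigma'$. A *best-effort solution* is an agent strategy that is not strictly dominated.

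Let $T(\sigma,h)$ be the finite set of finite traces from $s_0$ that are consistent with $\sigma$ and have observation sequence $h$. It depends only on the values of $\sigma$ on proper prefixes of $h$.

Let $\rho$ be a finite trace whose last state has observation $o$, and let $\tau$ be a strategy from $o$. A *$\tau$-continuation* of $\rho$ is an infinite trace that begins with $\rho$ and follows $\tau$ from the last state of $\rho$. Put $val(\tau,\rho)=+1$ if all $\tau$-continuations are in $L$, $-1$ if none is, and $0$ otherwise.

**Definition 2.** The strategy $\sigma$ is *improvable at $h$* if some strategy $\tau$ from $\mathrm{lst}(h)$ satisfies both of the following.

- **(I1)** For every $\rho\in T(\sigma,h)$, either $val(\sigma_h,\rho)=-1$ or $val(\tau,\rho)=+1$.
- **(I2)** For some $\rho\in T(\sigma,h)$, we have $val(\sigma_h,\rho)\le0\le val(\tau,\rho)$.

Describing dominance through these three values goes back to Berwanger [6]; compare [7] for imperfect information. We prove the form that we need. For $u=0$ it is the Maximality Condition of [3, 11].

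**Theorem 1 (Maximality Condition).** *An agent strategy is a best-effort solution iff it is not improvable at any history.*

*Proof.* Suppose $\tau$ satisfies (I1) and (I2) at $h$, and let $\sigma'=\sigma[h\leftarrow\tau]$. Against any $\gamma$, the plays of $\sigma$ and $\sigma'$ either coincide or begin with the same trace of $T(\sigma,h)$. So (I1) gives $\sigma'\ge\sigma$.

Take $\rho$ from (I2). If $val(\sigma_h,\rho)=-1$, choose $\gamma$ to produce a $\tau$-continuation of $\rho$ in $L$. Otherwise $val(\tau,\rho)=+1$, and we choose $\gamma$ to produce a $\sigma_h$-continuation of $\rho$ outside $L$. In both cases $\sigma'$ wins against $\gamma$ and $\sigma$ does not.

Conversely, suppose $\sigma'\ge\sigma$, and that only $\sigma'$ wins against some $\gamma$. Let $\rho^*$ be the common trace at the first step where the two strategies choose different actions against $\gamma$. Put $h=obs(\rho^*)$ and $\tau=\sigma'_h$. The strategies agree on all proper prefixes of $h$, so $T(\sigma,h)=T(\sigma',h)$. The trace $\rho^*$ gives (I2).

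Suppose (I1) fails at some $\rho$. Then $\rho$ has a $\sigma_h$-continuation in $L$ and a $\tau$-continuation outside $L$. Their action sequences differ immediately after $\rho$, so a single environment strategy can produce both. This contradicts $\sigma'\ge\sigma$. ∎

The running example shows that the condition cannot always be met at all histories. It can always be met up to a given depth. For $k\ge1$, call $\sigma$ *$k$-maximal* if it is not improvable at any history of length at most $k$.

Such a strategy is a strong solution whenever one exists, since otherwise it is improvable at $o_0$. Moreover, by the proof above, if $\sigma'\ge\sigma$ does better than $\sigma$ against some $\gamma$, then the two take the same first $k$ actions against $\gamma$.

**Theorem 2.** *For every domain, every goal and every $k\ge1$, there is a $k$-maximal strategy.*

*Proof.* Let $v(\sigma,h)=\sum_{\rho\in T(\sigma,h)}val(\sigma_h,\rho)$. List the histories of length at most $k$ in order of nondecreasing length. The vector $(v(\sigma,h))_{|h|\le k}$ has finitely many possible values, so some $\sigma$ maximizes it lexicographically.

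Suppose $\tau$ satisfies (I1) and (I2) at $h$, where $|h|\le k$. Passing to $\sigma[h\leftarrow\tau]$ leaves $T(\cdot,g)$ unchanged for all $|g|\le|h|$. No trace of length $|h|$ loses value, by (I1). The trace in (I2) gains value, because (I1) excludes that both of its values are $0$.

A shorter trace has value $+1$ iff all its consistent extensions of length $|h|$ do, and likewise for $-1$. Hence it loses no value either. The vector has therefore increased lexicographically, a contradiction. ∎

## 4 Synthesizing Best-Effort Solutions

Fix a domain $\mathcal D$ and a goal $L$. Let $\mathcal A^+$ and $\mathcal A^-$ be NBAs for $L$ and for its complement. They have disjoint state sets $Q^+$ and $Q^-$, each of size at most $n$. Put $m=2^un$.

### 4.1 Label Games

**Tokens.** A *positive token* is an element of $2^{\mathcal F}\times Q^+$, and a *negative token* is an element of $2^{\mathcal F}\times Q^-$. The token $(s,q)$ has observation $obs(s)$, and it is *accepting* if $q$ is. Let $V_o^+$ and $V_o^-$ be the sets of positive and negative tokens with observation $o$. Each has at most $m$ elements.

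Write $(s,q)\to_a(s',q')$ if $s'$ is an $a$-successor of $s$ and the automaton can move from $q$ to $q'$ on reading $s'$. An infinite sequence of tokens is *accepting* if it contains infinitely many accepting tokens.

Let $\tau$ be a strategy from $o$. A *$\tau$-path* is an infinite sequence $x_0\to_{a_0}x_1\to_{a_1}\cdots$ with $obs(x_0)=o$ and $a_i=\tau(obs(x_0)\cdots obs(x_i))$. Define

$$
\begin{aligned}
Pos(\tau)&=\{x\in V_o^+ : \text{some } \tau\text{-path from } x \text{ is accepting}\},\\
Neg(\tau)&=\{y\in V_o^- : \text{some } \tau\text{-path from } y \text{ is accepting}\}.
\end{aligned}
$$

**Pair Beliefs.** Let $R_0$ consist of the pairs $((s_0,p),(s_0,q))$ such that, on reading $s_0$, the automaton $\mathcal A^+$ can reach $p$ and $\mathcal A^-$ can reach $q$.

For $R\subseteq V_o^+\times V_o^-$, let $upd(R,a,o')$ consist of the pairs $(x',y')\in V_{o'}^+\times V_{o'}^-$ such that:

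- $x'$ and $y'$ have the same domain state, and
- $x\to_ax'$ and $y\to_ay'$ for some $(x,y)\in R$.

The *pair beliefs* of an agent strategy $\sigma$ are $R^\sigma_{o_0}=R_0$ and $R^\sigma_{ho'}=upd(R^\sigma_h,\sigma(h),o')$. We write $R[X]=\{y:(x,y)\in R\text{ for some }x\in X\}$.

**Labels.** A *label* is a tuple $(o,R,a,X,Z)$ with

$$o\in Obs,\quad R\subseteq V_o^+\times V_o^-,\quad a\in\alpha(o),\quad X\subseteq V_o^+,\quad Z\subseteq V_o^-.$$

The last two components are promises: every token of $X$ will have an accepting path, and no token of $Z$ will. A set of labels is *upward closed* if it is closed under enlarging $X$ and $Z$.

Call $(o,X,Z)$ *feasible* if some strategy $\tau$ from $o$ has $X\subseteq Pos(\tau)$ and $Z\cap Neg(\tau)=\emptyset$.

**Definition 3.** A label $(o,R,a,X,Z)$ is *maximal* if there is no $(x,y)\in R$ such that $y\notin Z$ and $(o,\{x\},R[X])$ is feasible.

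Let $\Phi_{all}$ be the set of all labels and $\Phi_{max}$ the set of maximal ones. Both are upward closed. Indeed, enlarging $Z$ leaves fewer candidates $(x,y)$, and enlarging $X$ makes feasibility harder.

**The Game.** For a set $\Phi$ of labels we define a perfect-information game $G(\Phi)$ between the agent and an opponent. It adapts the usual removal of alternation from tree automata [17]. Observations are processed one at a time, which keeps the game polynomial in $|Obs|$.

Enumerate $Obs=\{o^1,\dots,o^K\}$. A round starts at a label $t=(o,R,a,X,Z)\in\Phi$, in stage $j=1$, with pending set $P=X$. In stage $j$ the agent *offers* a partial function $f:P\rightharpoonup V^+_{o^j}$ and a label

$$t'=(o^j,\ upd(R,a,o^j),\ a',\ X',\ Z')\in\Phi,$$

subject to two conditions.

- **(G1)** For all $x\in\mathrm{dom}f$, we have $x\to_af(x)$ and $f(x)\in X'$. If $j=K$, then $\mathrm{dom}f=P$.
- **(G2)** If $y\in Z$, $y\to_ay'$ and $obs(y')=o^j$, then $y'\in Z'$.

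The agent loses if it has no offer. The opponent may *take* the offer, and then a new round starts at $t'$. If $j<K$, the opponent may instead *decline*, and then stage $j+1$ starts with pending set $P\setminus\mathrm{dom}f$.

The initial label and the offers taken in an infinite play form a sequence $t_0f_0t_1f_1\cdots$, where $t_l$ has action $a_l$ and sets $X_l,Z_l$. For any $i\ge0$:

- a *positive thread* is an infinite sequence $(x_l)_{l\ge i}$ with $x_{l+1}=f_l(x_l)$;
- a *negative thread* is an infinite sequence $(y_l)_{l\ge i}$ with $y_l\in Z_l$ and $y_l\to_{a_l}y_{l+1}$.

The agent wins if every positive thread is accepting and no negative thread is accepting.

A winning strategy from a label $t$ with observation $o$ *induces* a label $t_h$ for each $h\in o\cdot Obs^*$. Here $t_o=t$, and $t_{ho^j}$ is the label reached when the opponent takes the $j$-th offer in the round at $h$. The actions of these labels form the *induced strategy* from $o$.

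### 4.2 Synthesis Technique

The algorithm solves two games. The first finds out what a competing strategy could achieve. The second looks for a strategy that no competitor improves.

**Algorithm 1.** On input $\mathcal D,\mathcal A^+,\mathcal A^-$:

1. Solve $G(\Phi_{all})$. Record $(o,X,Z)$ as feasible iff the agent wins from $(o,\emptyset,a,X,Z)$ for some $a$.
2. Compute $\Phi_{max}$ from this table by Definition 3.
3. Solve $G(\Phi_{max})$.
4. If the agent wins from some label $(o_0,R_0,a,X,Z)\in\Phi_{max}$, **return** the induced strategy. Otherwise **report** that no best-effort solution exists.

**Theorem 3 (Correctness).** *Let $\mathcal D$ have $u$ hidden fluents, and let the goal and its complement be given by NBAs with at most $n$ states. Algorithm 1 returns a finite-state best-effort solution if any best-effort solution exists, and reports nonexistence otherwise. It runs in time*

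$$\|\mathcal D\|^{O(1)}\cdot2^{O(4^un^2)}.$$

*With an additional factor $k^{O(1)}$, a finite-state $k$-maximal strategy can be computed for every instance.*

The next subsection proves this theorem through three lemmas.

### 4.3 Correctness

We first show that pair beliefs retain enough information to test the Maximality Condition. With $o=\mathrm{lst}(h)$, the *exact label* of $\sigma$ at $h$ is

$$\big(o,\ R^\sigma_h,\ \sigma(h),\ Pos(\sigma_h),\ V_o^-\setminus Neg(\sigma_h)\big).$$

**Lemma 1.** *The strategy $\sigma$ is improvable at $h$ iff its exact label at $h$ is not maximal.*

*Proof.* Let $R=R^\sigma_h$. By induction on $h$, the set $R$ consists of exactly those pairs $((s,p),(s,q))$ for which some $\rho\in T(\sigma,h)$ ends in $s$, has a run of $\mathcal A^+$ ending in $p$, and has a run of $\mathcal A^-$ ending in $q$.

Let $\rho$ end in $s$. We have $val(\tau,\rho)\ge0$ iff $\mathcal A^+$ accepts some $\tau$-continuation of $\rho$. This holds iff some run of $\mathcal A^+$ on $\rho$ ends in a state $p$ with $(s,p)\in Pos(\tau)$. In the same way, $val(\tau',\rho)\le0$ iff some run of $\mathcal A^-$ on $\rho$ ends in a state $q$ with $(s,q)\in Neg(\tau')$. So, for all strategies $\tau,\tau'$ from $o$,

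$$
\exists\rho\in T(\sigma,h):\ val(\tau',\rho)\le0\le val(\tau,\rho)
\quad\iff\quad
R[Pos(\tau)]\cap Neg(\tau')\ne\emptyset .
$$

Thus (I1) says that $R[Pos(\sigma_h)]\cap Neg(\tau)=\emptyset$. Condition (I2) says that some $(x,y)\in R$ has $x\in Pos(\tau)$ and $y\in Neg(\sigma_h)$. A strategy $\tau$ satisfying both exists iff some $(x,y)\in R$ with $y\in Neg(\sigma_h)$ makes $(o,\{x\},R[Pos(\sigma_h)])$ feasible. ∎

Next we show that the game enforces the promises. A *$\Phi$-certificate* for a strategy $\tau$ from $o$ is a family of labels

$$t_h=(\mathrm{lst}(h),R_h,\tau(h),X_h,Z_h)\in\Phi\qquad(h\in o\cdot Obs^*)$$

such that, for all $h$ and $o'$,

$$R_{ho'}=upd(R_h,\tau(h),o'),\qquad X_h\subseteq Pos(\tau_h),\qquad Z_h\cap Neg(\tau_h)=\emptyset.$$

Its *root* is $t_o$.

**Lemma 2.** *Let $\Phi$ be upward closed and let $t\in\Phi$. The labels induced by a winning strategy from $t$ in $G(\Phi)$ form a $\Phi$-certificate for the induced strategy. Conversely, the agent wins from the root of every $\Phi$-certificate.*

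*Proof.* Take a winning strategy, with induced labels $t_h$ and induced strategy $\tau$. The equation for $R_{ho'}$ holds by the rules of the game.

Let $x\in X_h$. The domains of the $K$ successive offers in the round at $h$ partition $X_h$. So exactly one offer, say the one for $o'$, maps $x$ to a token $x'$. By (G1), $x\to_{\tau(h)}x'$ and $x'\in X_{ho'}$. Repeating this gives a $\tau_h$-path from $x$. It is a positive thread of the play in which the opponent follows $h$ and then the observations of this path. Hence it is accepting, and $x\in Pos(\tau_h)$.

Let $y\in Z_h$. By (G2), every $\tau_h$-path from $y$ is a negative thread of the corresponding play. So no such path is accepting, and $y\notin Neg(\tau_h)$.

For the converse, take a $\Phi$-certificate for $\tau$. By upward closure we may assume that, except at the root, $X_h=Pos(\tau_h)$ and $Z_h=V^-_{\mathrm{lst}(h)}\setminus Neg(\tau_h)$.

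Consider the graph whose vertices are the pairs $(h,x)$ with $x\in Pos(\tau_h)$. It has an edge from a vertex $(h,x)$ to a vertex $(h\cdot obs(x'),x')$ whenever $x\to_{\tau(h)}x'$. Suffixes of accepting paths are accepting. Hence every vertex has a successor and lies at finite distance from a vertex with an accepting token.

For each vertex, select a successor that minimizes this distance. The distance strictly decreases along selected edges until an accepting token is reached. So every infinite path of selected edges is accepting.

In stage $j$ of the round at $h$, let the agent offer $t_{ho^j}$, together with those selected edges that lead from tokens of $X_h$ to tokens with observation $o^j$. Condition (G1) holds by construction. Condition (G2) holds because a token with no accepting path has no successor with one.

Positive threads follow selected edges, so they are accepting. A negative thread is a $\tau_h$-path from a token of $Z_h$, for some $h$, so it is not accepting. ∎

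**Lemma 3.** *Given $\Phi$, the game $G(\Phi)$ can be solved from all labels in time $\|\mathcal D\|^{O(1)}2^{O(m^2)}$. Within the same bound one obtains, for each winning label, a finite-state strategy induced by a winning strategy.*

*Proof.* There are at most $|Obs|\cdot|Act|\cdot2^{m^2+2m}$ labels. A position records a label, a stage, a pending set and possibly an offer. So the game has $\|\mathcal D\|^{O(1)}2^{O(m^2)}$ positions.

Give the token $(s,q)$ the name $(s\cap\mathcal F_{hid},q)$. There are at most $m$ names of each sign. A name determines whether the token is accepting, and together with the observation it determines the token.

Describe each completed round by two relations on names: the function $f$ that was taken, and $\{(y,y')\in Z\times Z':y\to_ay'\}$. These descriptions form an alphabet of size $2^{O(m^2)}$.

An NBA with at most $2m+1$ states over this alphabet recognizes the infinite plays that the agent loses. After waiting for finitely many rounds, it does one of two things:

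- it follows a positive thread that stays forever among non-accepting tokens;
- it follows a negative thread and checks that it is accepting.

By (F2), the winning condition is therefore recognized by a deterministic parity automaton with $2^{O(m\log(m+1))}$ states and $O(m)$ priorities. Take its product with the game, advancing the automaton once per round, and apply (F3).

A positional winning strategy in the product gives a transducer whose states are pairs of a label and an automaton state. The transducer outputs the action of the label. On reading $o^j$, it moves to the outcome of the round in which the $j$-th offer is taken. ∎

*Proof of Theorem 3.* The triple $(o,X,Z)$ is feasible iff some label $(o,\emptyset,a,X,Z)$ is the root of a $\Phi_{all}$-certificate, since all sets below the root may be taken empty. By Lemma 2, Steps 1 and 2 are correct.

If $\sigma$ is a best-effort solution, its exact labels are maximal by Theorem 1 and Lemma 1. They form a $\Phi_{max}$-certificate whose root has pair belief $R_0$. By Lemma 2, Step 4 returns a strategy.

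Suppose Step 4 returns $\sigma$. By Lemma 2, $\sigma$ has a $\Phi_{max}$-certificate with $R_h=R^\sigma_h$. Its exact labels arise from this certificate by enlarging the sets $X_h$ and $Z_h$, so they are maximal. By Lemma 1 and Theorem 1, $\sigma$ is a best-effort solution.

The running time and the finite-state form follow from Lemma 3, since $m^2=4^un^2$.

For the last claim, add to $\mathcal D$ an observable step counter that starts at $0$ and saturates at $k$. It is a function of the history, so it gives the agent no new information. In Steps 3 and 4, use the upward closed set of labels that are maximal or have counter value $k$.

Labels with $R=\emptyset$ are always maximal. At a history $h$ with $R^\sigma_h\ne\emptyset$, the counter is below $k$ iff $|h|\le k$. Hence all exact labels of $\sigma$ lie in the new set iff $\sigma$ is $k$-maximal. The argument above applies, and Theorem 2 ensures that a strategy is returned. ∎

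### 4.4 Computational Complexity

**Theorem 4.** *Let $\mathcal D$ have $u$ hidden fluents. Suppose $\varphi$ is a terminating LTLf goal, an LTL goal, or a prefix LTLf goal that mentions only observable fluents. Then one can decide whether a best-effort solution exists, and compute a finite-state one if so, in time*

$$\|\mathcal D\|^{O(1)}\cdot2^{2^{O(u+|\varphi|)}}.$$

*For arbitrary prefix LTLf goals, the same holds with $|\varphi|$ replaced by $2^{O(|\varphi|)}$.*

*Proof.* For an LTL goal, apply (F1) to $\varphi$ and $\neg\varphi$. For a terminating goal, $\mathcal A^+$ simulates an NFA for $\varphi$ until $end$ first holds, and then enters an accepting sink if the NFA has accepted. The automaton $\mathcal A^-$ does the same for $\neg\varphi$, and also accepts if $end$ holds initially or never. In both cases $n=2^{O(|\varphi|)}$, and Theorem 3 applies.

For a prefix goal over observable fluents, store the state of the DFA of $\varphi$ in new observable fluents. This state is a function of the history, so strategies and dominance are unchanged. The explicit size grows by a factor $2^{2^{O(|\varphi|)}}$. The goal becomes reachability of a final DFA state, for which $n=2$.

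For an arbitrary prefix goal, obtain $\mathcal A^+$ from the DFA by making its final states absorbing. Obtain $\mathcal A^-$ by deleting the final states and declaring all remaining states accepting. Then $n=2^{2^{O(|\varphi|)}}$. ∎

For $u=0$ every fluent is observable and a solution always exists [11, Theorem 3], so we recover the upper bounds of [11]. The running time remains singly exponential in the domain for $u=O(\log|\mathcal F|)$.

In the next theorem, complexity *in the goal* means membership for every fixed domain and hardness for some fixed domain. Complexity *in the domain* is understood symmetrically.

**Theorem 5.** *Deciding whether a best-effort solution exists is complete for the following classes.*

| Kind of goal | In the goal | In the domain | In the domain, for fixed $u\ge1$ |
|---|---|---|---|
| Terminating LTLf | 2EXPTIME | 2EXPTIME | EXPTIME |
| LTL | 2EXPTIME | 2EXPTIME | EXPTIME |
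| Prefix LTLf | 3EXPTIME | 2EXPTIME | EXPTIME |

Membership follows from Theorem 4. Hardness is proved in Section 5.

**Running Example (cont.).** Consider the robot that listens $k$ times and then opens the other door. While the bell has not rung and a listening step remains, both placements of the prize have value at least $0$. No strategy wins surely for both, so (I1) cannot be met. The strategy is therefore $k$-maximal.

When the robot is about to open, the placement behind its own door has value $-1$. Listening once more and then opening satisfies (I1) and (I2). Algorithm 1 reports that this instance has no best-effort solution.

## 5 Lower Bounds

We first reduce the nonexistence of strong solutions to the existence of best-effort solutions. We then prove hardness for strong solutions.

### 5.1 From Strong to Best-Effort Solutions

Given $(\mathcal D,\varphi)$, we place $\mathcal D$ behind the prize door of the running example. The domain $\mathcal D^*$ has one new hidden fluent $b$ and a constant number of new observable fluents, including $won$ and $in$. The fluents of $\mathcal D$ keep their initial values until $in$ holds. A play has three phases.

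1. The agent performs $start$, and the environment sets $b\in\{0,1\}$.
2. The agent chooses a side $c\in\{0,1\}$.
3. The agent repeatedly chooses among $listen$, $open_0$ and $open_1$.
   - After $listen$, the environment may stay silent, which leaves the state unchanged. If $b=c$, it may instead ring, which leads to a sink where $won$ holds.
   - After $open_b$, the fluent $in$ holds forever and the domain behaves as $\mathcal D$ from $s_0$.
   - After $open_{1-b}$, the domain enters a sink where neither $won$ nor $in$ holds.

Put $\varphi^*=\Diamond won\vee(\neg in\ \mathsf U\ (in\wedge\varphi))$. For terminating goals, $stop$ is added after this construction, and the strategies we construct below stop on seeing $won$.

**Lemma 4.** *For each of the three kinds of goal, $(\mathcal D^*,\varphi^*)$ has a best-effort solution iff $(\mathcal D,\varphi)$ has no strong solution.*

*Proof.* Suppose $\eta$ is a strong solution of $(\mathcal D,\varphi)$, and let $\sigma$ be any strategy in $\mathcal D^*$. Let $c$ be the side it chooses, or $c=0$ if it stops before choosing. Note that $b$ is determined by $\gamma(start)$. There are two cases.

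- *If the bell stays silent, $\sigma$ listens $j\ge0$ times and then opens door $1-c$.* Let $\sigma'$ choose $c$, listen $j+1$ times, open door $1-c$ and follow $\eta$. It wins whenever $b=1-c$. If $b=c$, then $\sigma$ can win only through a ring in the first $j$ listening steps, whereas $\sigma'$ wins on any ring in the first $j+1$.
- *Otherwise*, $\sigma$ can win only if $b=c$. Let $\sigma'$ choose $1-c$, listen once, open door $c$ and follow $\eta$. It wins whenever $b=c$, and also when $b=1-c$ and the bell rings.

In both cases $\sigma'$ strictly dominates $\sigma$.

Now suppose $(\mathcal D,\varphi)$ has no strong solution. Let $\sigma$ choose side $0$ and listen until the bell rings, and let $\sigma'\ge\sigma$.

Assume that $\sigma'$ deviates from $\sigma$ while the bell is silent. Consider an environment that sets $b=0$ and stays silent before the first deviation. From then on the two action sequences differ, so it can treat them separately. Against $\sigma$ it rings at the first opportunity. Against $\sigma'$ it never rings, and if $\sigma'$ enters $\mathcal D$, it defeats $\sigma'$ there. Then $\sigma$ wins and $\sigma'$ loses, a contradiction.

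So $\sigma'$ agrees with $\sigma$ until the bell rings. It can therefore win only when $\sigma$ does, and $\sigma$ is a best-effort solution. ∎

### 5.2 Hardness of Strong Solutions

**Lemma 5.** *Deciding whether a strong solution exists is:*

- *(a) 3EXPTIME-hard for prefix LTLf goals in a fixed domain;*
- *(b) 2EXPTIME-hard for terminating LTLf goals, and for LTL goals, in a fixed domain;*
- *(c) 2EXPTIME-hard for the fixed goal $\Diamond ok$, read in any of the three ways.*

Parts (b) and (c) are versions of known bounds [14, 20], which we derive for our format along the way. Checking a computation through hidden marks is a standard technique [19, 20, 21], as is the use of counters in temporal formulas [22].

In (a), the end of the satisfying prefix serves as one more pointer into the trace, chosen in the agent's favour. The additional power of quantifying over prefixes was identified, for model checking, by Bansal et al. [5].

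*Proof of (a).* By [9], some 3EXPTIME-complete language is accepted by an alternating machine $M$ that uses $2^{2^\ell}$ tape cells on input $w$, where $\ell\ge1$ is polynomial in $|w|$. We may assume that all computations halt and that every non-halting configuration has two successors, numbered $0$ and $1$.

Write a configuration as a word, with the control state attached to the scanned symbol. A *window* consists of a symbol and its two neighbours, using a border symbol at the ends. Each symbol of successor $e$ is a function $next_e$ of the window at the same position.

*The domain.* The actions are the following letters: all windows, and $\#_0,\#_1,\dashv,z_0,z_1,\mathtt0,\mathtt1$. Every action is always applicable and writes its letter into observable fluents of the next state. The reaction freely sets an observable fluent $ch$ and two hidden *marks* $\mu_1,\mu_2$ in that state. The initial state carries $\#_0$ and no marks. This domain does not depend on $w$.

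*Transcripts.* The agent is meant to write a word of the following shape.

- A *block* is $z_0$ or $z_1$ followed by $\ell$ binary digits, its *index*.
- A *cell* is a window followed by $2^\ell$ blocks with indices $0,\dots,2^\ell-1$ in order. Its $z$-letters spell its *address*, most significant bit first.
- A *row* is $\#_0$ or $\#_1$ followed by one or more cells.
- A *transcript* is a nonempty sequence of rows followed by $\dashv$.

The formula $Form$ does not mention the marks and states the following.

1. The whole trace is a transcript.
2. In each row, the first address is all zeros, and a cell is last iff its address is all ones. Adjacent windows overlap correctly, and border symbols occur exactly at the two ends.
3. The middle symbols of the windows in the first row spell the initial configuration on $w$, padded with blanks. Only the last row contains a halting state, and this state is accepting.
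4. A row that contains a universal state is followed by $\#_e$, where $e$ is the value of $ch$ at the last position of that row.

This formula has polynomial size. Only the block length, the index counter and the word $w$ depend on the input. The counter is expressed by the usual increment rule, since corresponding digits of consecutive blocks in a cell are $\ell+1$ positions apart. The word $w$ needs $O(|w|)$ nested untils.

*Tests.* Write $@_i\psi$ for $\Diamond(\mu_i\wedge\psi)$, and put

$$Same=\bigwedge_{j=1}^{\ell}\big(@_1\bigcirc^j\mathtt1\leftrightarrow @_2\bigcirc^j\mathtt1\big).$$

The next two formulas are implications. Each has the additional premise that each mark occurs exactly once, with $\mu_1$ before $\mu_2$.

- $Inc$: Suppose the marks are on $z$-letters of consecutive cells of one row, and $Same$ holds. Then the two marked letters differ iff no $z_0$ follows the first one within its cell.
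- $Step$: Suppose the marks are on windows of consecutive rows, and the second row begins with $\#_e$. Then the middle symbol of the second window is $next_e$ of the first window.

Apart from $Same$, both have constant size.

It remains to excuse the agent when $Step$ compares cells with different addresses. Let $wd$ say that the current letter is a window. Put $z=z_0\vee z_1$ and $bit=z\vee\mathtt0\vee\mathtt1$. The formula

$$E\psi=\Diamond(z\wedge\bigcirc^\ell\neg\bigcirc true\wedge\psi)$$

evaluates $\psi$ at the start of a block that ends the trace. Define

$$
\begin{aligned}
Diff={}&E\,true\ \wedge\ @_2(wd\wedge\bigcirc\Box\,bit)\ \wedge\\
&@_1\Big(wd\wedge\bigcirc\Big(bit\ \mathsf U\ \Big(z\wedge(z_1\leftrightarrow Ez_0)\wedge\bigwedge_{j=1}^{\ell}(\bigcirc^j\mathtt1\leftrightarrow E\bigcirc^j\mathtt1)\Big)\Big)\Big).
\end{aligned}
$$

Consider a prefix of a transcript in which each mark occurs at most once. It satisfies $Diff$ iff all of the following hold:

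- both marks occur, on windows;
- the prefix ends with a complete block of the cell marked $\mu_2$;
- the block with the same index in the cell marked $\mu_1$ has the other $z$-letter.

The goal is the polynomial-size formula

$$\varphi_w=(Form\wedge Inc\wedge Step)\vee Diff.$$

*If $M$ accepts $w$, there is a strong solution.* The agent writes a computation with correct addresses. It resolves existential choices by an accepting strategy of $M$, and universal choices by $ch$. It eventually writes $\dashv$, and the resulting transcript satisfies $Form\wedge Inc$ wherever the marks are.

If $Step$ also holds, the goal is met. Otherwise the marks lie on windows of consecutive rows, in cells with different addresses. Take a block of the second cell at which the addresses differ. The prefix ending with this block satisfies $Diff$.

*If there is a strong solution, $M$ accepts $w$.* Fix a strong solution and an infinite sequence of values of $ch$. These determine the agent's word, independently of the marks.

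If no marks are placed, $Diff$ never holds, so some prefix $\pi$ satisfies $Form$. This prefix ends at the first $\dashv$, so no other prefix satisfies $Form$.

Next, place the marks on the $z$-letters of two blocks with equal indices in consecutive cells of a row of $\pi$. They are not on windows, so $Diff$ never holds. Hence $\pi$ satisfies $Inc$. Since this applies to all such pairs, the addresses in every row count from $0$ to $2^{2^\ell}-1$.

Finally, place the marks on the windows of two cells with equal addresses in consecutive rows. Then $Diff$ fails on every prefix of $\pi$. It also fails on every longer prefix, because $\dashv$ violates $\Box\,bit$. Hence $\pi$ satisfies $Step$.

Thus, for every sequence of values of $ch$, the agent writes a correct computation that ends in an accepting state and follows $ch$ at universal configurations. Suppose $M$ rejected $w$. At the end of each universal row, the environment could set $ch$ to the number of a rejecting successor. Every row would then be a rejecting configuration, a contradiction.

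*Proof of (b).* Take an alternating machine with $2^\ell$ tape cells for a 2EXPTIME-complete language [9], and build the domain in the same way. A cell is now a window followed by an $\ell$-digit address. Let $Form$ also state that the addresses in each row count from $0$ to $2^\ell-1$, and add $Same$ to the premise of $Step$.

Use the terminating goal $Form\wedge Step$. If the machine accepts, the agent writes a correct computation and stops after $\dashv$. Conversely, the word written by a strong solution does not depend on the marks. It therefore passes every instance of $Step$, and the machine accepts as in (a).

For LTL, use $\Diamond{\dashv}\wedge tr(Form\wedge Step)$. The translation $tr$ fixes atoms, commutes with Boolean connectives, and satisfies

$$tr(\bigcirc\psi)=\neg{\dashv}\wedge\bigcirc tr(\psi),\qquad tr(\psi\,\mathsf U\,\psi')=(\neg{\dashv}\wedge tr(\psi))\ \mathsf U\ tr(\psi').$$

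This evaluates $Form\wedge Step$ on the prefix that ends at the first $\dashv$.

*Proof of (c).* The property $Form\wedge Step$ from (b) can be checked by a deterministic monitor with polynomially many bits and a polynomial-size update circuit. The monitor stores the expected address, its position within that address, the address and window marked by $\mu_1$, and a constant amount of further information.

Put the monitor into hidden fluents. Let the first $\dashv$ freeze the domain and set $ok$ iff the monitor accepts. Under each of the three readings, $\Diamond ok$ has a strong solution iff the machine accepts. ∎

*Proof of hardness in Theorem 5.* The map $(\mathcal D,\varphi)\mapsto(\mathcal D^*,\varphi^*)$ is computable in polynomial time. It keeps a fixed domain fixed and a fixed goal fixed. Deterministic time classes are closed under complement, so Lemmas 4 and 5 give the first two columns.

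For the last column, strong FOND planning for a fixed reachability goal is EXPTIME-hard (see [20]). Under full observability, strong solvability of such a goal is the same for all three readings. Lemma 4 adds exactly one hidden fluent, and unused hidden fluents extend the bound to every fixed $u\ge1$. ∎

## 6 Conclusion

Best-effort synthesis in planning domains does not need full observability. For terminating LTLf goals and LTL goals, it remains doubly exponential in the goal, and the second exponential in the domain depends only on the number of hidden fluents. Prefix LTLf goals behave in the same way when they mention only observable fluents. Without that restriction they cost exactly one more exponential in the goal. Guaranteed existence is lost with a single hidden bit, but $k$-maximal strategies remain available for every $k$.

Our results concern deterministic agent strategies and an environment that sees the whole play. We have not implemented the algorithm. Since $\Phi_{max}$ is upward closed, antichain methods [4] and on-the-fly constructions [1] are natural starting points.

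## References

[1] N. Alon, S. Chakraborty, A. Duret-Lutz, D. Fried, L. M. Tabajara, M. Y. Vardi, S. Zhu. On-the-fly LTLf synthesis under partial observability. arXiv:2604.26688, 2026.

[2] B. Aminof, G. De Giacomo, A. Lomuscio, A. Murano, S. Rubin. Synthesizing best-effort strategies under multiple environment specifications. *KR*, 2021.

[3] B. Aminof, G. De Giacomo, S. Rubin. Best-effort synthesis: Doing your best is not harder than giving up. *IJCAI*, 2021.

[4] B. Aminof, T. K. Nguyen, S. Rubin. FONDANT: Strong and best-effort planning via antichains. arXiv:2609.35160, 2026.

[5] S. Bansal, Y. Li, L. M. Tabajara, M. Y. Vardi, A. Wells. Model checking strategies from synthesis over finite traces. *ATVA*, 2023. arXiv:2305.08319.

[6] D. Berwanger. Admissibility in infinite games. *STACS*, 2007.

[7] R. Brenguier, A. Pauly, J.-F. Raskin, O. Sankur. Admissibility in games with imperfect information. *CONCUR*, LIPIcs 85, 2:1–2:23, 2017.

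[8] C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. *STOC*, 2017.

[9] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.

[10] W. Damm, B. Finkbeiner. Automatic compositional synthesis of distributed systems. *FM*, 2014.

[11] G. De Giacomo, G. Parretti, S. Zhu. LTLf best-effort synthesis in nondeterministic planning domains. *ECAI*, 2023. arXiv:2308.15188.

[12] G. De Giacomo, G. Parretti, S. Zhu. LTLf adaptive synthesis for multi-tier goals in nondeterministic domains. arXiv:2504.20983, 2025.

[13] G. De Giacomo, M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI*, 2013.

[14] G. De Giacomo, M. Y. Vardi. LTLf and LDLf synthesis under partial observability. *IJCAI*, 2016.

[15] M. Faella. Admissible strategies in infinite games over graphs. *MFCS*, 2009.

[16] L. P. Kaelbling, M. L. Littman, A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence* 101, 1998.

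[17] D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science* 141, 1995.

[18] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.

[19] J. H. Reif. The complexity of two-player games of incomplete information. *J. Computer and System Sciences* 29(2), 1984.

[20] J. Rintanen. Complexity of planning with partial observability. *ICAPS*, 2004.

[21] L. M. Tabajara, M. Y. Vardi. LTLf synthesis under partial observability: From theory to practice. *GandALF*, 2020. arXiv:2009.10875.

[22] M. Y. Vardi, L. Stockmeyer. Improved upper and lower bounds for modal logics of programs. *STOC*, 1985.

[23] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation* 115(1), 1994.
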